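# A Stretched-Exponential Barrier for Gibbs Sampling in Latent Factor Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gaussian process transfer prior of Kundu and Dunson was designed to combine posterior consistency with simple Gibbs sampling. We show that the accuracy of this posterior can be out of reach of its sampler. We consider the univariate model with squared exponential covariance and continuous latent variables, under conditions on the hyperpriors that gamma distributions satisfy. The latent variables are initialized from a fixed base density; for trigonometric prior means, this includes drawing them from the prior. We construct true densities, depending on the sample size $n$ and on the base density, for which the sampler stays near the base density for $\exp(n^{1/2-\gamma})$ steps, for any fixed small $\gamma>0$. Over a $\beta$-Hölder class, its worst-case $L_1$ error is then at least of order $(\log n)^{-\beta/2}$, while the exact posterior contracts at a polynomial rate. For $\beta\ge 1/2$, the bound applies to every posterior-preserving sampler whose steps each hold fixed the transfer function, the residual scale or the latent variables. The time exponent $1/2$ is optimal for the class of samplers that we treat, which also allows bounded moves in the log scale.

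## 1. INTRODUCTION

Nonlinear latent factor models represent a density as

$$f_{\mu,\sigma}(y)=\int_0^1\phi_\sigma\{y-\mu(x)\}\,dx, \tag{1}$$

where $\phi_\sigma$ is the $N(0,\sigma^2)$ density and $\mu$ is an unknown transfer function. Kundu and Dunson (2011) gave $\mu$ a Gaussian process prior and called the result the Gaussian process transfer (GPT) prior. They studied its support and posterior consistency, proposed a Gibbs sampler, and reported rapid convergence in their examples. Pati, Bhattacharya and Dunson (2011) studied contraction rates for twice differentiable densities. Zhou et al. (2017) and Plummer et al. (2021) gave adaptive, nearly minimax rates for compactly supported Hölder densities. These rates concern the exact posterior. We know of no earlier bound on the running time of the sampler.

In other models, good posterior behavior is known to be compatible with slow sampling. Examples include finite Gaussian mixtures (Tosh and Dasgupta, 2014) and variable selection (Yang, Wainwright and Jordan, 2016). The closest work is that of Bandeira et al. (2023), which builds on the free energy wells of Ben Arous, Gheissari and Jagannath (2020). They obtained exponential hitting times in nonlinear regression with Gaussian priors, using specially constructed regression maps, worst-case initialization and bounded step sizes.

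In this article, we show that consistency and contraction results for the GPT posterior do not extend, uniformly over smooth densities, to the output of its sampler. The model is the one proposed for use in practice, and the start may be random. Moves may be arbitrarily large, including exact draws of all other unknowns given $\sigma$. We obtain a lower bound of $\exp(n^{1/2-\gamma})$ steps for a class of samplers containing the Gibbs sampler, and exhibit a member of the class that attains the exponent $1/2$.

Several ingredients are classical. Oscillations that Gaussian smoothing erases underlie the deconvolution lower bounds of Carroll and Hall (1988) and Fan (1991). The final step is a bottleneck argument (Jerrum, 2003), and upper bounds on Gaussian prior mass were used to obtain posterior lower bounds by Castillo (2008). The main new estimate concerns the prior cost of moving variance from the residual into a continuous transfer function.

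## 2. DENSITY ESTIMATION

### 2.1. Model Specification

Let $y=(y_1,\dots,y_n)$ be an iid sample from $f_0$. The fitted model is

$$y_i=\mu(x_i)+\epsilon_i,\qquad x_i\sim\text{Uniform}(0,1),\qquad \epsilon_i\sim N(0,\sigma^2),$$

$$\mu(x)=m(x)+\tau W(ax),\qquad \psi=(\tau,a)\sim H,\qquad \sigma\sim\nu .$$

Here $W$ is the centered Gaussian process with covariance $e^{-(u-v)^2}$, and $W,\psi,\sigma$ are independent. Throughout, $m$ is Lipschitz, $H$ is a distribution on $(0,\infty)^2$, and $\nu$ has a positive continuous density on $(0,\infty)$. None of these depends on $n$.

Write $\Pi$ for the prior on $\theta=(\psi,\mu,\sigma)$, $f_\theta$ for the density (1), and $\mathbf x=(x_1,\dots,x_n)$. The Hellinger distance is $h(f,f')=\|\sqrt f-\sqrt{f'}\|_2$, so that $\|f-f'\|_1\le 2h(f,f')$.

### 2.2. Prior Specification

Fix a *base density* $f_*=f_{\mu_*,\sigma_*}$, where $\sigma_*>0$ and $\mu_*-m$ is a trigonometric polynomial with arbitrary real frequencies. Such functions $\mu_*$ are dense in $C[0,1]$. If $m$ is itself a trigonometric polynomial, then $\mu_*$ may be constant, in which case $f_*$ is normal.

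The lower bounds use the following condition.

**(A)** Either $H(a>t)\le Ce^{-ct}$ for some $c,C>0$ and all $t>0$, or $f_*\ne f_{m,v}$ for every $v>0$.

The second alternative places no restriction on $H$. The upper bounds use a different condition.

**(B)** The precision $\sigma^{-2}$ has a gamma prior, and $H(1\le\tau\le2,\ t\le a\le 2t)\ge e^{-Ct}$ for some $C$ and all $t\ge1$.

Independent gamma priors on $\sigma^{-2}$, $\tau^{-2}$ and $a$ satisfy both conditions for every base density.

### 2.3. Posterior Computation

A *sampler* is a Markov chain $Z_0,Z_1,\dots$ on states $(\theta,\mathbf x)$, each of whose transition kernels preserves the posterior. The kernels may depend on the data and on the step. Write $f^{(j)}$ for the density (1) at $Z_j$.

We call a sampler *blockwise* if every transition $(\theta,\mathbf x)\to(\theta',\mathbf x')$ satisfies at least one of

$$\text{(S1)}\ \ \sigma'\ge\sigma/2,\qquad\quad \text{(S2)}\ \ \mu'=\mu,\qquad\quad \text{(S3)}\ \ \mathbf x'=\mathbf x .$$

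We call it *separated* if (S1) or (S2) always holds.

We consider the Gibbs scheme of Kundu and Dunson without predictors and with exact latent variable updates in place of their grid approximation. It is separated: the update of $\sigma$ satisfies (S2), and all other updates keep $\sigma$ fixed. Condition (S2) also permits updating $\sigma$ with $\mathbf x$ integrated out, and (S3) permits updating $\sigma$ with $\mu$ integrated out.

To start the chain, choose any initial scale $\sigma_{\rm in}$ such that $\log\sigma_{\rm in}$ is bounded in probability. It may be random and may depend on the data. Then generate $Z_0$ as follows.

*Step 1:* Draw $\psi$ from $H$. Independently, draw each $x_i$ from the density $\phi_{\sigma_*}\{y_i-\mu_*(x)\}/f_*(y_i)$ on $[0,1]$.

*Step 2:* Draw $\mu$ from its full conditional, with $\sigma=\sigma_{\rm in}$.

*Step 3:* Draw $\sigma$ from its full conditional.

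When $\mu_*$ is constant, Step 1 simply draws $(\psi,\mathbf x)$ from the prior, and the initialization makes no reference to $f_*$.

## 3. THEORETICAL PROPERTIES

The first result says that if the truth differs from the base density only in fine detail, the sampler keeps returning the base density. Probabilities refer jointly to the data and the sampler.

**Theorem 1.** *Assume (A) and fix $\gamma\in(0,1/4)$. There are constants $s,\eta_0\in(0,1/2]$, depending only on $\gamma$, the prior and $(\mu_*,\sigma_*)$, with the following property. Let $f_0=gf_*$ be a density, where $g$ may depend on $n$, and suppose that*

$$\|g-1\|_\infty\le\eta,\qquad \|\phi_s*g-1\|_\infty\le 1/n, \tag{2}$$

*with $\eta=\eta_0(\log n)^{-1/4}$. Then every blockwise sampler initialized by Steps 1–3 satisfies*

$$P\left\{h(f^{(j)},f_*)\le n^{-1/4}\ \text{ for all } j\le\exp(n^{1/2-\gamma})\right\}\to1 .$$

*For separated samplers, the same holds with $\eta=\eta_0$.*

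Condition (2) holds for

$$f_0(y)=f_*(y)\{1+\alpha\cos(\omega y+\vartheta)\},\qquad \omega=\sqrt{2\log n}\,/s, \tag{3}$$

whenever $0\le\alpha\le\eta$, because convolution with $\phi_s$ multiplies the cosine by $1/n$. The phase $\vartheta$ is chosen so that $\int f_*(y)\cos(\omega y+\vartheta)\,dy=0$. This is possible because the integral changes sign when $\vartheta$ increases by $\pi$.

The wavelength in (3) shrinks only like $(\log n)^{-1/2}$, so these densities are statistically easy. To make the comparison precise, let $\mathcal F_\beta$ be the set of densities $gf_*$ with $\|g-1\|_{C^\beta(\mathbb R)}\le1/2$, where the Hölder norm includes the sup-norm.

**Theorem 2.** *Assume (A) and (B), and fix $\beta>0$ and $\gamma\in(0,1/4)$.*

*(i) There are $c>0$ and a sequence of densities $f_0\in\mathcal F_\beta$ of the form (3) with the following property. Take any separated sampler, or any blockwise sampler if $\beta\ge1/2$, initialized by Steps 1–3. With probability tending to one, every convex combination $\hat f$ of the draws $f^{(j)}$, $j\le\exp(n^{1/2-\gamma})$, satisfies*

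$$\|\hat f-f_0\|_1\ge c(\log n)^{-\beta/2}.$$

*(ii) For every sequence $f_0\in\mathcal F_\beta$, the exact posterior satisfies $\Pi\{h(f_\theta,f_0)>\varepsilon_n\mid y\}\to0$ in probability, with*

$$\varepsilon_n=n^{-\min(\beta,1)/8}(\log n)^2 .$$

*For densities of the form (3) with $\alpha\le1/2$, it does so with $\varepsilon_n=n^{-1/4}(\log n)^3$.*

The rate in (i) is the one familiar from Gaussian deconvolution, although the observations here come directly from the density being estimated. Part (ii) shows that the loss is computational. We do not claim that the exponents in (ii) are optimal.

The time exponent in Theorem 1 cannot be increased.

**Theorem 3.** *Assume (B). There is a sampler, all of whose transitions satisfy (S1), with the following property. Let $f_0$ have the form (3), with $s$ fixed and $\alpha\le1/2$. From any initial state with $1/(2\log n)\le\sigma\le\log n$, with probability tending to one,*

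$$h(f^{(j)},f_0)\le n^{-1/4}(\log n)^3\quad\text{for some } j\le\exp\{n^{1/2}(\log n)^5\}.$$

*Under the hypotheses of Theorem 1, Steps 1–3 produce such an initial state with probability tending to one.*

## 4. AN EXAMPLE

The simulations of Kundu and Dunson use $m(x)=2\sin x+\cos x$ and $\text{Ga}(1,1)$ priors on the two precisions. Give $a$ any independent prior, and let $f_*=\phi_1$. For uniform $U$, the variable $m(U)$ is bounded and nonconstant. Its characteristic function is therefore not Gaussian, so no $f_{m,v}$ is normal and (A) holds.

Draw $(\psi,\sigma_{\rm in},\mathbf x)$ from the prior, update $\mu$ and then $\sigma$, and continue with the Gibbs sampler. Let the data come from

$$f_0(y)=\phi_1(y)\left\{1+\eta_0\sin\left(y\sqrt{2\log n}\,/s\right)\right\}.$$

By Theorem 1, with probability tending to one, all of the first $\exp(n^{1/2-\gamma})$ draws are within $n^{-1/4}$ of the standard normal density. Their $L_1$ error does not tend to zero. Any fixed number of independently started chains agree with one another. If $a$ has a gamma or log-normal prior, the exact posterior nevertheless concentrates within $n^{-1/4}(\log n)^3$ of $f_0$.

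The following heuristic explains the exponent. A mixture with $\sigma\ge s$ gains essentially no likelihood from the oscillation, so the chain must first reduce $\sigma$ while continuing to fit $f_*$. Once $\sigma$ is a small fraction of $\sigma_*$, the tails of $f_*$ must be produced by $\mu$. Hellinger accuracy $\delta$ then requires an excursion of $\mu$ of width about $\delta^2$, which has log prior cost about $\delta^{-2}$. The error costs $n\delta^2$ in log likelihood. The sum of these costs is at least of order $n^{1/2}$.

## 5. DISCUSSION

The barrier comes from the continuity of the transfer function, the feature that distinguishes the GPT prior from a discrete mixture. It survives blocking and collapsing in the sense of (S1)–(S3). Under the second alternative in (A), it also survives every choice of prior for the covariance parameters.

The results are asymptotic and worst-case. As in minimax lower bounds, the true density varies with $n$. The constants are not calibrated to samples of size 100, and nothing here contradicts the simulations of Kundu and Dunson. Theorem 3 establishes sharpness for the class of samplers; it is not an upper bound for the Gibbs sampler itself.

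Two natural strategies fall outside the lower bound. One is to initialize the latent variables at the normalized ranks of the data, with a small residual scale. The other is to move $\mu$, $\mathbf x$ and $\sigma$ together, with a large decrease in $\sigma$. Whether either gives polynomial accuracy in polynomial time is left open.

## APPENDIX: PROOF OF RESULTS

Put $\ell=\log n$, $I=[-\ell,\ell]$ and $V=\mu-m$. Statements are for large $n$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. In all three theorems $f_0\le 3f_*/2$, so all observations lie in $I$ with probability tending to one. Expectation under $f_0$ is denoted by $E_0$.

Let $\mathcal G_t$ be the set of densities $\phi_t*G$, with $G$ a probability measure. These classes increase as $t$ decreases, and $f_{\mu,\sigma}\in\mathcal G_t$ whenever $\sigma\ge t$. Let

$$D(P,P')=\sup\left\{\int w\,d(P-P'):\ \|w\|_\infty\le1,\ \mathrm{Lip}(w)\le1\right\},$$

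so that $D\le2h$. Symmetry of the residual gives, for $Y\sim f_\theta$,

$$\mathrm{Leb}\{x:|\mu(x)|>r\}\le 2P_\theta(|Y|>r). \tag{4}$$

A *piecewise polynomial of type* $(J,d)$ has degree less than $d$ on each of $J$ equal subintervals of $[0,1]$. The vectors of values of such functions at $\mathbf x$ form a subspace $\mathcal S_{J,d}(\mathbf x)\subset\mathbb R^n$ of dimension at most $Jd$.

We use two published estimates. Given $\psi$, the spectral density of $V$ is $\varrho_\psi(u)=\tau^2e^{-u^2/(4a^2)}/(2a\sqrt\pi)$. For a real function $w(x)=\int e^{iux}k(u)\,du$,

$$\Pi(\|V-w\|_\infty\le\varepsilon\mid\psi)\ge\exp\left(-\frac12\int\frac{|k|^2}{\varrho_\psi}\right)\Pi(\|V\|_\infty\le\varepsilon\mid\psi). \tag{5}$$

See van der Vaart and van Zanten (2008, Section 5; 2009, Lemma 4.1). Also, for each $a_0>0$ there are $C,\varepsilon_0>0$ such that

$$P\left\{\sup_{0\le x\le1}|W(ax)|\le\varepsilon\right\}\ge\exp\{-Ca\log^2(a/\varepsilon)\} \tag{6}$$

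for $a\ge a_0$ and $\varepsilon<\varepsilon_0$ (van der Vaart and van Zanten, 2009, Lemma 4.6).

### A.1. A likelihood ratio bound

The first lemma adapts the bracketing argument of Wong and Shen (1995) to a reference density that need not be the truth, in the spirit of Kleijn and van der Vaart (2006).

**Lemma 1.** *Let $p$ be a positive density and $f_0=gp$, with $1/2\le g\le3/2$. Let $t\in[1/n,1]$ and $n\delta^2\ge\ell^4/t$, and suppose that $\int gf\le1+1/n$ for all $f\in\mathcal G_t$. If the data lie in $I$ with probability tending to one, then with probability tending to one,*

$$\prod_i\frac{f(y_i)}{p(y_i)}\le e^{-n\delta^2/6}\quad\text{for all } f\in\mathcal G_t\text{ with }h(f,p)>\delta .$$

**Proof.** By Fourier inversion, the $k$th derivative of any $f\in\mathcal G_t$ is bounded by $\sqrt{k!}\,t^{-k-1}$. Cover $I$ by $\lceil\ell/t\rceil$ intervals of radius $t$. On each, expand $f$ to degree $\lceil\ell\rceil$ in the variable rescaled to $[-1,1]$. The coefficients are bounded by $n$ and the remainder is $o(n^{-2})$. Rounding the coefficients to multiples of $n^{-2}$ partitions $\mathcal G_t$ into at most $\exp(C\ell^3/t)$ sets, each of sup-norm diameter at most $1/n$ on $I$.

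From each set that meets $\{h(f,p)>\delta\}$, choose such an $f$ and put $u=f+n^{-1}1_I$. Then $u$ dominates the whole set on $I$. Moreover, $\int gu\le1+4\ell/n$ and

$$\|\sqrt u-\sqrt p\|_2\ge\delta-\sqrt{2\ell/n}\ge0.9\,\delta .$$

Consequently,

$$E_0\sqrt{u/p}=\frac12\int gu+\frac12-\frac12\int g(\sqrt u-\sqrt p)^2\le1+\frac{2\ell}n-\frac{\delta^2}5\le1-\frac{\delta^2}6 .$$

By Markov's inequality, $\prod_i(u/p)(y_i)$ exceeds $e^{-n\delta^2/6}$ with probability at most $e^{-n\delta^2/12}$. A union bound finishes the proof. ∎

### A.2. The prior cost of a small residual scale

The amplitude $\tau$ may have arbitrarily heavy tails. The next lemma controls large amplitudes by showing that they make it hard for $V$ to remain bounded. For integers $k\ge1$, put

$$\rho_k=\min(1,a/\sqrt k),\qquad N_k=\max(k,\lfloor a\sqrt k\rfloor).$$

**Lemma 2.** *For all $\psi$, $k\ge1$ and $R>0$,*

$$\Pi\left(\mathrm{Leb}\{|V|>R\}\le\tfrac14\ \Big|\ \psi\right)\le2\left\{\frac{4R}{\tau(\rho_k/3)^k}\right\}^{N_k/2}.$$

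**Proof.** Put $N=N_k$ and $b=a/N$. Vandermonde's formula gives

$$\det\left[e^{-b^2(i-l)^2}\right]_{i,l=1}^{j}=\prod_{i=1}^{j-1}(1-e^{-2b^2i})^{j-i}.$$

Hence, on a grid of spacing $b$, the variance of $W$ given its $j$ preceding values is $v_j=\prod_{i=1}^j(1-e^{-2b^2i})$.

If $a\le\sqrt k$, then $N=k$. Since $1-e^{-u}\ge u/3$ on $[0,2]$, for $j<N$ we have

$$v_j\ge v_k\ge(2b^2/3)^kk!\ge\{2a^2/(3ek)\}^k .$$

If $a>\sqrt k$, then $b\ge k^{-1/2}$ and

$$-\log v_j\le-\int_0^\infty\log(1-e^{-2b^2u})\,du=\frac{\pi^2}{12b^2}\le k .$$

In both cases $v_j\ge(\rho_k/3)^{2k}$.

Consider the points $(j+U)/N$, $0\le j<N$, where $U$ is an independent uniform variable. Given $U$ and the preceding values, each value of $V$ lies in $[-R,R]$ with probability at most $q=R/\{\tau(\rho_k/3)^k\}$. We may assume $q\le1$. A union bound over subsets shows that at least half of the values lie in $[-R,R]$ with probability at most $2^Nq^{N/2}$.

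On the other hand, for any path with $\mathrm{Leb}\{|V|>R\}\le1/4$, this event has probability at least $1/2$ over $U$, by Markov's inequality. Comparing the two bounds proves the lemma. ∎

Let $\mathcal P_L$ be the set of functions within sup-norm distance $n^{-1/2}$ of a piecewise polynomial of some type $(J,d)$ satisfying

$$Jd\le L\ell^{1/2},\qquad Jd^2\le L\ell^{3/2}. \tag{7}$$

**Lemma 3.** *Under (A), there are $\zeta,c_0,C>0$ such that, for $\ell\le L\le n$,*

$$\Pi\{D(f_\theta,f_*)\le\zeta,\ V\notin\mathcal P_L\}\le Ce^{-c_0L}.$$

**Proof.** Write $\mathcal N=\{D(f_\theta,f_*)\le\zeta\}$. Choose $r>1$ such that $f_*$ has mass at most $1/16$ outside $[-r+1,r-1]$, and take $\zeta\le1/16$. On $\mathcal N$ we have $P_\theta(|Y|>r)\le1/8$. By (4),

$$\mathrm{Leb}\{|V|>R\}\le1/4\quad\text{on }\mathcal N,\qquad R=r+\|m\|_\infty . \tag{8}$$

*Large values of $a$.* We first show that

$$\Pi(\mathcal N,\ a>t)\le Ce^{-ct}. \tag{9}$$

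Only the second alternative in (A) needs an argument. Interpret $f_{m,0}$ as the law of $m(U)$, which has bounded support. The function $v\mapsto D(f_{m,v},f_*)$ is continuous and positive on $[0,\infty)$, and stays away from zero as $v\to\infty$. Decrease $\zeta$ so that this function is at least $2\zeta$.

Condition on $(\psi,\sigma)$, with $a\ge1$. If $\tau\ge12e^2R$, then (8) and Lemma 2 with $k=1$ bound the probability of $\mathcal N$ by $2e^{-\lfloor a\rfloor}$.

Otherwise, note that the conditional mean of $f_\theta$ is $f_{m,v}$, with $v^2=\tau^2+\sigma^2$. Choose a test function $w$ in the definition of $D$ with $\int w(f_{m,v}-f_*)\ge3\zeta/2$. The functional $V\mapsto\int wf_{m+V,\sigma}$ is 1-Lipschitz on $L_2[0,1]$, and on $\mathcal N$ it is at least $\zeta/2$ below its mean. The covariance operator of $V$ has norm at most $\tau^2\int e^{-a^2x^2}dx=\tau^2\sqrt\pi/a$. Gaussian concentration therefore bounds the probability of $\mathcal N$ by

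$$\exp\{-\zeta^2a/(8\sqrt\pi\,\tau^2)\}\le e^{-ca}.$$

This proves (9).

*Choice of $(J,d)$.* Given $\psi$, let $d$ be the least integer with

$$d\ge d_0:=\lceil2\ell\rceil\quad\text{and}\quad\tau(\rho_d/30)^d\le1 .$$

Put $J=\lceil120\max(1,a/\sqrt d)\rceil$. By (9), we may discard the event $a>L/1000$. If $d=d_0$, then (7) holds.

If $d>d_0$, put $k=d-1$. Minimality gives $\tau(\rho_k/3)^k>10^k$. By (8) and Lemma 2,

$$\Pi(\mathcal N\mid\psi)\le2e^{-kN_k/2}\le2e^{-cJd^2}.$$

We may thus also discard those $\psi$ for which $d>d_0$ and $Jd^2>L$. All remaining $\psi$ satisfy (7), and in particular $J\le n$.

*Approximation.* The paths of $W$ are entire. The standard deviation of $W^{(k)}(u)/k!$ is

$$\left\{\binom{2k}{k}\Big/k!\right\}^{1/2}\le(2\sqrt{e/k})^k .$$

Expand $V$ about the midpoint of the $j$th subinterval. For $k\ge d$, the term of degree $k$ is bounded there by

$$\tau\left(\frac{\sqrt e\,a}{J\sqrt k}\right)^k|\xi_{jk}|\le\tau\left(\frac{\rho_d}{30}\right)^k\left(\frac{\sqrt e}4\right)^k|\xi_{jk}|\le2^{-k}|\xi_{jk}|,$$

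where each $\xi_{jk}$ is standard normal. Since $d\ge2\ell$, a union bound shows that $|\xi_{jk}|\le(3/2)^k$ for all $j\le J$ and $k\ge d$, except with probability at most $e^{-n}$. The remainder is then at most $4(3/4)^d\le n^{-1/2}$, so $V\in\mathcal P_L$. ∎

**Lemma 4.** *Assume (A), let $\gamma\in(0,1/4)$, and put $\kappa=\gamma/10$. Then*

$$\Pi\{\sigma\le\kappa\sigma_*,\ h(f_\theta,f_*)\le n^{-1/4}\}\le\exp(-n^{1/2-\gamma/2}).$$

**Proof.** Put $T=\sigma_*\sqrt\ell$ and fix $u\in(0,1)$. Since $\mu_*$ is bounded, each of the events $\{Y>uT\}$ and $\{|Y|>uT\}$ has probability $n^{-u^2/2+o(1)}$ under $f_*$. The square roots of the probabilities of an event under two densities differ by at most their Hellinger distance. The same asymptotics therefore hold under $f_\theta$, uniformly over the set in the lemma.

If $\max\mu\le(1-2\kappa)T$, then

$$P_\theta\{Y>(1-\kappa)T\}\le P\{N(0,1)>\sqrt\ell\}\le n^{-1/2},$$

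which contradicts these asymptotics. Together with (4), this gives

$$\max\mu>(1-2\kappa)T,\qquad \mathrm{Leb}\{|\mu|>(1-3\kappa)T\}\le n^{-1/2+3\kappa}. \tag{10}$$

Let $L=n^{1/2-4\kappa}$, and suppose that $V\in\mathcal P_L$, with approximant $q$ of type $(J,d)$. Then $\|\mu-q\|_\infty\le C$, so $\|q\|_\infty\ge(1-2\kappa)T-C$.

Markov's polynomial inequality gives $|q'|\le2Jd^2\|q\|_\infty$ on every piece. Hence $|q|\ge(1-\kappa/2)\|q\|_\infty$ on an interval of length

$$\frac{\kappa}{4Jd^2}\ge\frac{\kappa\,n^{-1/2+4\kappa}}{4\ell^{3/2}} .$$

On this interval $|\mu|>(1-3\kappa)T$, contradicting (10). Thus $V\notin\mathcal P_L$. Since $D\le 2h$, Lemma 3 bounds the prior probability by $C\exp(-c_0n^{1/2-2\gamma/5})$. ∎

### A.3. The initial state

Write $\mathcal L(\mu,\sigma)=\prod_i\phi_\sigma\{y_i-\mu(x_i)\}/f_*(y_i)$, and define

$$Q(d\theta,d\mathbf x)=\mathcal L(\mu,\sigma)\,\Pi(d\theta)\,d\mathbf x .$$

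This measure is proportional to the posterior, so every sampler preserves it.

**Lemma 5.** *Suppose that (2) holds with $\eta\le1/2$ and a fixed $s<\sigma_*$. There is an event $\Omega_n$, determined before Step 3 and of probability tending to one, such that the following hold conditionally on the data.*

*(a) The law of $(\psi,\mu,\mathbf x)$ after Step 2, restricted to $\Omega_n$, is at most $\exp(n^{0.35})\mathcal L(\mu,\sigma_*)\,\Pi(d\psi,d\mu)\,d\mathbf x$.*

*(b) The law of $Z_0$, restricted to $\Omega_n$, is at most $\exp(n^{0.35})\,Q$.*

**Proof.** We first check that, for each fixed $\psi$ and all large $n$,

$$\Pi(\|\mu-\mu_*\|_\infty\le1/n\mid\psi)\ge e^{-n^{1/3}},\qquad \Pi(\|(\mu-\mu_*)^{(8)}\|_\infty>n\mid\psi)\le e^{-n^{3/2}}. \tag{11}$$

The second bound follows from Gaussian concentration, because $\mu-\mu_*=V-(\mu_*-m)$ has smooth paths.

For the first, take a bounded even function $K$ supported on $[-1,1]$, with $\int K=1$ and $\int u^2K(u)\,du=0$. Its Fourier transform satisfies $\hat K(x)=1+O(x^4)$. For $b=cn^{-1/4}$ with $c$ small, the function $w(x)=(\mu_*-m)(x)\hat K(bx)$ is within $1/(2n)$ of $\mu_*-m$ on $[0,1]$. Its representing function $k$ in (5) is a fixed linear combination of translates of $b^{-1}K(\cdot/b)$. Thus $\int|k|^2/\varrho_\psi\le C_\psi/b$, and (5) and (6) give the first bound.

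It follows that, with probability tending to one, the drawn $\psi$ satisfies (11), the data lie in $I$, and $1/\ell\le\sigma_{\rm in}\le\ell$. Work on this event. Put

$$e_i=y_i-\mu_*(x_i),\qquad S(\mu)=\sum_i\{y_i-\mu(x_i)\}^2-\|e\|^2 .$$

Step 2 draws from the law proportional to $\exp\{-S(\mu)/(2\sigma_{\rm in}^2)\}\Pi(d\mu\mid\psi)$. If $\|\mu-\mu_*\|_\infty\le1/n$, then $S(\mu)\le C\ell$. The normalizing constant is therefore at least $\exp(-2n^{1/3})$. Hence $S(\mu)\le6\ell^2n^{1/3}$, except with probability at most $\exp(-n^{1/3})$.

We also need a lower bound on $S(\mu)$. Since $S(\mu)\ge-Cn\ell^2$ for every $\mu$, the second part of (11) shows that the draw satisfies $\|(\mu-\mu_*)^{(8)}\|_\infty\le n$ with probability tending to one. In that case, $\mu-\mu_*$ is within $1/n$ of a piecewise polynomial of type $(J,8)$, where $J=\lceil n^{1/4}\rceil$. If $\mathsf P$ is the orthogonal projection onto $\mathcal S_{J,8}(\mathbf x)$, then

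$$S(\mu)\ge-\|\mathsf Pe\|^2-2n^{-1/2}\|e\|\ge-\|\mathsf Pe\|^2-C\ell .$$

Unconditionally, the pairs $(x_i,y_i)$ are iid with density $g(y)\phi_{\sigma_*}\{y-\mu_*(x)\}$. Given $\mathbf x$, the $e_i$ are independent, have second moments at most $3\sigma_*^2$, and have means

$$\sigma_*^2\,\frac{(\phi_{\sigma_*}*g)'}{\phi_{\sigma_*}*g}\{\mu_*(x_i)\}=O(1/n).$$

The last bound follows from (2), since $(\phi_{\sigma_*}*g)'=\phi_v'*(\phi_s*g-1)$ with $v^2=\sigma_*^2-s^2$. Thus $E\|\mathsf Pe\|^2\le Cn^{1/4}$.

Let $\Omega_n$ be the event on which we have been working, intersected with $\{|S(\mu)|\le6\ell^2n^{1/3}\}$. Its probability tends to one. On $\Omega_n$, the density of $\mathbf x$ in Step 1 is

$$\mathcal L(\mu_*,\sigma_*)\le\exp(C\ell^2n^{1/3})\mathcal L(\mu,\sigma_*),$$

and the density of $\mu$ in Step 2, relative to $\Pi(d\mu\mid\psi)$, is at most $\exp(C\ell^4n^{1/3})$. This proves (a), with the smaller factor $\exp(C\ell^4n^{1/3})$.

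Finally, $\mathcal L(\mu,\sigma')\ge e^{-1}\mathcal L(\mu,\sigma_*)$ for $\sigma_*\le\sigma'\le\sigma_*(1+1/n)$, and this interval has $\nu$-mass at least $c/n$. The density in Step 3, relative to $\nu$, is therefore at most $Cn\,\mathcal L(\mu,\sigma)/\mathcal L(\mu,\sigma_*)$. This proves (b). ∎

### A.4. Proof of Theorem 1

Put $\delta=n^{-1/4}$, $\sigma_1=\gamma\sigma_*/10$ and $s=\min(1/2,\sigma_1/2000)$. Define

$$M=\{\mu:\ h(f_{\mu,\sigma'},f_*)\le\delta\text{ for some }\sigma'>\sigma_1\},$$

$$X_y=\left\{\mathbf x:\ \mathrm{dist}\big(y-m(\mathbf x),\mathcal S_{J,d}(\mathbf x)\big)>4s\sqrt n\ \text{ whenever } Jd\le n/2\right\}.$$

We show that the chain stays in

$$A=\{\sigma>\sigma_1,\ h(f_\theta,f_*)\le\delta,\ \mathbf x\in X_y\}.$$

Consider the five sets

$$\begin{aligned}
B_1&=\{\sigma\ge s,\ h(f_\theta,f_*)>\delta\},\\
B_2&=\{s\le\sigma\le\sigma_1,\ h(f_\theta,f_*)\le\delta\},\\
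B_3&=\{\sigma>\sigma_1,\ \mathbf x\notin X_y\},\\
B_4&=\{\sigma<s,\ \mu\in M\},\\
B_5&=\{\sigma<s,\ \mathbf x\in X_y\}.
\end{aligned}$$

Let $B$ be their union, omitting $B_5$ for a separated sampler.

Every transition out of $A$ lands in $B$. Indeed, a state outside $A$ with $\sigma\ge s$ lies in $B_1\cup B_2\cup B_3$. A transition from $A$ to $\{\sigma<s\}$ violates (S1), so it lands in $B_4$ under (S2) and in $B_5$ under (S3).

We next show that, with probability tending to one,

$$Q(B)\le\exp\left(-\tfrac12n^{1/2-\gamma/2}\right). \tag{12}$$

*The sets $B_1$ and $B_2$.* For $f=\phi_s*G$, condition (2) gives

$$\int gf=\int(\phi_s*g)\,dG\le1+1/n .$$

Lemma 1 with $p=f_*$ gives $Q(B_1)\le e^{-\sqrt n/6}$ with probability tending to one. By Lemma 4,

$$E_0Q(B_2)=\int_{B_2}\left(\int gf_\theta\right)^n\Pi(d\theta)\le e\cdot\exp(-n^{1/2-\gamma/2}).$$

*Choice of constants.* Fix $u\in(0,1]$ at which the characteristic function of $f_*$ satisfies $|\hat f_*(u)|\ge1/2$. On $B_4$, comparison with a scale $\sigma'$ from the definition of $M$ gives

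$$|\hat f_{\mu,\sigma}(u)|\ge e^{3\sigma_1^2u^2/8}\{|\hat f_*(u)|-2\delta\}.$$

Testing against shifts of $\cos(uy)$ shows that $D(f_\theta,f_*)$ is bounded away from zero on $B_4$. Decrease $\zeta$ in Lemma 3, if necessary, so that

$$B_4\subset F:=\{D(f_\theta,f_*)>\zeta\}.$$

Set $\eta_0=\min(1/2,\ \zeta/8,\ \sqrt{c_0/8})$.

*A change of measure.* Let $P_n$ be the empirical distribution, and put

$$\mathcal E=\left\{D(P_n,f_*)\le\zeta/2,\ \ \prod_ig(y_i)\le e^{2n\eta^2}\right\}.$$

This event has probability tending to one. For its first condition, $D(f_0,f_*)\le\zeta/8$ and

$$E_0D(P_n,f_0)\le n^{-1/2}\int\sqrt{F_0(1-F_0)}=O(n^{-1/2}),$$

where $F_0$ is the distribution function of $f_0$. For its second condition, apply Chebyshev's inequality, using $E_0\log g\le\int f_*(g-1)^2\le\eta^2$, $|\log g|\le2\eta$ and $n\eta^2\to\infty$.

Let $\mathbb P$ be the joint law of $(\theta,\mathbf x,y)$ under the fitted model. For any set $B'$ of states, possibly depending on $y$,

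$$E_0\{Q(B')1_{\mathcal E}\}=\int_{B'\cap\mathcal E}\prod_ig(y_i)\,d\mathbb P\le e^{2n\eta^2}\,\mathbb P(B'\cap\mathcal E). \tag{13}$$

*The set $B_3$.* Condition on $(\theta,\mathbf x)$. There are at most $n^2$ subspaces in the definition of $X_y$, each of codimension at least $n/2$. Anderson's inequality and a Chernoff bound give

$$\mathbb P(B_3)\le n^2P\{\sigma_1^2\chi^2_{\lceil n/2\rceil}\le16s^2n\}\le n^2e^n\left(1+\frac{\sigma_1^2}{8s^2}\right)^{-n/4}\le e^{-n}.$$

So (13) is at most $e^{-n/2}$ for $B'=B_3$.

*The set $B_4$.* For $\theta\in F$, choose a test function $w$ with $\int w(f_\theta-f_*)>\zeta$. On $\mathcal E$, its empirical mean is at least $\zeta/2$ below its mean under $f_\theta$. Hoeffding's inequality gives $\mathbb P(F\cap\mathcal E)\le e^{-n\zeta^2/8}$. So (13) is at most $e^{-n\zeta^2/16}$ for $B'=B_4$.

*The set $B_5$.* This is the only case that needs $\eta=\eta_0\ell^{-1/4}$. Put $L=n/(2\sqrt\ell)$. If $V\in\mathcal P_L$, then $y-m(\mathbf x)$ is within $1+\|\epsilon\|$ of one of the subspaces defining $X_y$. When $\sigma<s$, we have $\|\epsilon\|\le3s\sqrt n$ except with probability $e^{-2n}$. By Lemma 3,

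$$\mathbb P(B_5\cap\mathcal E)\le e^{-n\zeta^2/8}+Ce^{-c_0n/(2\sqrt\ell)}+e^{-2n}.$$

Since $2n\eta^2\le c_0n/(4\sqrt\ell)$, expression (13) is at most $Ce^{-c_0n/(4\sqrt\ell)}$ for $B'=B_5$.

These bounds and Markov's inequality prove (12).

*Conclusion.* Integrate Lemma 5(a) over $\mathbf x$ and apply Lemma 1. This shows that the initial transfer function satisfies $h(f_{\mu,\sigma_*},f_*)\le\delta$, and hence belongs to $M$, with probability tending to one. In that case $Z_0\in A\cup B$.

By Lemma 5(b) and the invariance of $Q$, the conditional law of every $Z_j$, restricted to $\Omega_n$, is at most $\exp(n^{0.35})Q$. For data satisfying (12), the probability that $\Omega_n$ occurs and the chain visits $B$ by time $\exp(n^{1/2-\gamma})$ is therefore at most

$$2\exp\left(n^{1/2-\gamma}+n^{0.35}-\tfrac12n^{1/2-\gamma/2}\right).$$

This tends to zero because $1/2-\gamma/2>3/8$. A chain that starts in $A\cup B$ and avoids $B$ stays in $A$. ∎

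### A.5. A lower bound on prior mass

The upper bounds rest on one further lemma. Its first step uses moment matching, as in Ghosal and van der Vaart (2001).

**Lemma 6.** *Under (B), there is a constant $C_1$ such that, for $n^{-1/3}\le\sigma\le\ell$ and $f\in\mathcal G_\sigma$,*

$$\Pi\{(\psi,\mu):\ f_{\mu,\sigma}\ge e^{-\Delta/n}f\text{ on }I\}\ge e^{-\Delta},\qquad \Delta=C_1\ell^3\sqrt n/\sigma .$$

**Proof.** Write $f=\phi_\sigma*G$. Moving the mass of $G$ outside $I$ to the nearest endpoint only increases $f$ on $I$, so assume that $G$ is supported on $I$.

Split $I$ into at most $3\ell^2/\sigma^2$ cells of length at most $\sigma^2/\ell$. For $y\in I$ and $b$ in a cell with midpoint $b_0$, the logarithm of $\phi_\sigma(y-b)/\phi_\sigma(y-b_0)$ is quadratic in $b$ and at most one in absolute value. Truncating the exponential series approximates this ratio, with uniform error $o(1/n)$, by a polynomial in $b$ of degree $2\lceil\ell\rceil$.

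By Carathéodory's theorem, the mass and the first $2\lceil\ell\rceil$ moments of $G$ on each cell can be matched by $2\lceil\ell\rceil+1$ atoms in its closure. We obtain probabilities $p_j$ and locations $b_j\in I$ with

$$\sum_{j=1}^Np_j\phi_\sigma(y-b_j)\ge(1-1/n)f(y)\quad(y\in I),\qquad N\le C\ell^3/\sigma^2 .$$

Put $r=\sigma/\sqrt n$, so that $Nr\to0$. Partition $[0,1]$ into intervals of lengths $(1-2Nr)p_j+2r$. The *core* of an interval is what remains after removing length $r$ from each end. If $|\mu-b_j|\le r$ on the $j$th core for every $j$, then on $I$,

$$f_{\mu,\sigma}\ge(1-2Nr)e^{-3\ell r/\sigma^2}(1-1/n)f\ge\exp\{-C\ell^3/(\sigma\sqrt n)\}f. \tag{14}$$

Restrict to $1\le\tau\le2$ and $\ell/r\le a\le2\ell/r$. Let $w_0$ equal $b_j-m$ on the $j$th interval and zero outside $[0,1]$, and put $w=\phi_{1/a}*w_0$. On the cores,

$$|w-w_0|\le\mathrm{Lip}(m)/a+C\ell e^{-\ell^2/2}\le r/2 .$$

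Thus $\|V-w\|_\infty\le r/2$ implies (14). The integral in (5) is at most

$$Ca\int|\hat w_0(u)|^2e^{-3u^2/(4a^2)}\,du\le Ca\ell^2 .$$

By (5), (6) and (B), the prior probability of (14) is at least $\exp(-C\ell^3/r)$. ∎

### A.6. Proof of Theorem 2

(i) Take $\alpha=c'\ell^{-\beta/2}$ in (3). The perturbation has Hölder norm at most $C\alpha\omega^\beta$. For small $c'$, we therefore have $f_0\in\mathcal F_\beta$, and $\alpha\le\eta$ in each of the stated cases. By the Riemann–Lebesgue lemma,

$$\|f_0-f_*\|_1\ge\alpha\int f_*(y)\cos^2(\omega y+\vartheta)\,dy=\alpha\{1/2+o(1)\}.$$

By Theorem 1, with probability tending to one, every convex combination of the draws is within $2n^{-1/4}$ of $f_*$ in $L_1$. The triangle inequality proves (i).

(ii) We first approximate $f_0$ by a member of $\mathcal G_t$, for small $t$. Write $Y\sim f_*$ as

$$Y=\Theta+t\xi,\qquad \Theta=\mu_*(U)+(\sigma_*^2-t^2)^{1/2}\xi',$$

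where $U$ is uniform, $\xi,\xi'$ are standard normal, and all three are independent. With $\lambda=1-t^2/\sigma_*^2$,

$$\Theta\mid U,Y=y\ \sim\ N\big(\mu_*(U)+\lambda\{y-\mu_*(U)\},\ \lambda t^2\big).$$

For any weight $w(U,\Theta)\ge0$ with mean one, the density $f_*(y)E(w\mid Y=y)$ belongs to $\mathcal G_t$.

For $f_0=gf_*\in\mathcal F_\beta$, take $t=n^{-1/4}$, $b=\min(\beta,1)$ and $w=g(\Theta)/Eg(\Theta)$. Then $|Eg(\Theta)-1|\le Ct^b$, and $|E\{g(\Theta)\mid Y=y\}-g(y)|\le Ct^b$ on $I$. Hence there is a density $\tilde f\in\mathcal G_t$ with

$$\tilde f\ge e^{-\rho}f_0\quad\text{on }I, \tag{15}$$

where $\rho=Ct^b$.

For $f_0$ of the form (3), take $t=1/\ell$ and

$$w=1+\alpha\,e^{\omega^2t^2/(2\lambda)}\cos\left[\omega\mu_*(U)+\omega\{\Theta-\mu_*(U)\}/\lambda+\vartheta\right].$$

This weight is nonnegative because $\omega t\to0$ and $\alpha\le1/2$. Its conditional mean given $Y=y$ is $1+\alpha\cos(\omega y+\vartheta)$. Therefore

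$$f_0\in\mathcal G_{1/\ell}, \tag{16}$$

and (15) holds with $\rho=0$.

In either case, apply Lemma 6 to $\tilde f$ for each $\sigma\in[t/2,t]$. This interval has $\nu$-mass at least $e^{-C/t^2}$. When the data lie in $I$, we obtain

$$\int\prod_i\frac{f_\theta(y_i)}{f_0(y_i)}\,\Pi(d\theta)\ge e^{-\Lambda},\qquad \Lambda=n\rho+C\ell^3\sqrt n/t .$$

Here $\sqrt n\le\Lambda=o(n)$.

Put $t_1=1/(\ell\sqrt\Lambda)$. The contribution of $\{\sigma<t_1\}$ to this integral has expectation $\nu(\sigma<t_1)\le e^{-c\ell^2\Lambda}$. Its posterior probability therefore tends to zero in probability.

For $\sigma\ge t_1$, apply Lemma 1 with $p=f_0$, $g=1$ and $n\delta^2=12\Lambda\ge\ell^4/t_1$. With probability tending to one, the contribution of $\{\sigma\ge t_1,\ h(f_\theta,f_0)>\delta\}$ is at most $e^{-2\Lambda}$. The posterior thus contracts at rate $(12\Lambda/n)^{1/2}$. In the two cases, this is at most $n^{-b/8}\ell^2$ and $n^{-1/4}\ell^3$ respectively. ∎

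### A.7. Proof of Theorem 3

Let $\mathcal J=[1/(2\ell),\ell]$. Use the following Metropolis–Hastings step for the marginal posterior of $\theta$. Propose $(\psi',\mu')$ from the prior, and propose $\log\sigma'$ uniformly within $\log2$ of $\log\sigma$. Reject unless both scales lie in $\mathcal J$. Otherwise, accept with probability

$$\min\left\{1,\ \frac{\sigma'\nu(\sigma')}{\sigma\nu(\sigma)}\prod_i\frac{f_{\theta'}(y_i)}{f_\theta(y_i)}\right\},$$

where $\nu$ also denotes the prior density. Then redraw $\mathbf x$ from its full conditional. This kernel preserves the posterior and satisfies (S1). On $\mathcal J$, the ratio involving $\nu$ is at least $e^{-C\ell^2}$.

Suppose that the data lie in $I$, and put $\Delta=2C_1\ell^4\sqrt n$. Call a state *successful* if $\sigma\in\mathcal J$ and $\prod_i(f_\theta/f_0)(y_i)\ge e^{-\Delta}$.

Suppose first that $1/\ell<\sigma\le\ell$. The proposal lies in $[\sigma/2,\sigma/\sqrt2]$ with probability $1/4$. Lemma 6, applied to $f_\theta\in\mathcal G_{\sigma'}$, shows that such a move is proposed and accepted with probability at least $e^{-3\Delta}$.

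Suppose next that $1/(2\ell)\le\sigma\le1/\ell$ and the state is not successful. The proposed scale lies in this same interval with probability $1/2$. By (16), we may apply Lemma 6 to $f_0$. It shows that a successful state is proposed and accepted with probability at least $e^{-3\Delta}$.

From every state with $\sigma\in\mathcal J$, success therefore occurs within $C\log\ell$ steps with probability at least $\exp(-C\Delta\log\ell)$. The scale never leaves $\mathcal J$, and $\Delta\log\ell=o(\sqrt n\,\ell^5)$. By the Markov property, success occurs within $\exp(\sqrt n\,\ell^5)$ steps with probability tending to one.

Apply Lemma 1 with $p=f_0$, $g=1$, $t=1/(2\ell)$ and $\delta=n^{-1/4}\ell^3$. Since $n\delta^2/6>\Delta$, with probability tending to one every successful state satisfies $h(f_\theta,f_0)\le\delta$.

Finally, under the hypotheses of Theorem 1, $Z_0\in A$ with probability tending to one. On $A$ we have $\sigma>\sigma_1$. The scale is also bounded above there, because $\|f_\theta\|_\infty\le1/\sigma$ and $h(f_\theta,f_*)\le n^{-1/4}$. Thus the initial scale lies in $\mathcal J$. ∎
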